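# Iteration Complexity of Randomized Block-Coordinate Descent When the Best Probabilities Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth function of $n$ blocks of variables that is strongly convex in a weighted norm. If the weights are known, the probabilities of accelerated coordinate descent can be tuned so that $O(K)$ partial gradients halve the error, where $K$ is the sum of the square roots of the block condition numbers. If the weights are unknown, the standard guarantee can be $n$ times worse. We show that for $K\ge n^2$ the true price of not knowing them is $n^{1/4}$, up to logarithmic factors. The upper bound is attained by a coordinate method that learns its probabilities and uses no function values. The lower bound holds for every randomized algorithm that queries partial gradients. If only $s\le n^{1/4}$ blocks are unusually ill-conditioned, the price is $s$.

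## 1 Introduction

This paper asks how much a coordinate descent (CD) method loses when it must find good sampling probabilities by itself. Good probabilities depend on two kinds of information.

1. **Smoothness.** The Lipschitz constant of each partial gradient can usually be read off the data of that block.
2. **Curvature.** The distance that a block can travel at little cost in the objective, while the other blocks move with it, depends on the whole problem. It is rarely known.

We assume that the first is available and the second is not.

### 1.1 Probabilities in Block Coordinate Descent Methods

**Fixed probabilities.** Richtárik and Takáč [15] analyzed randomized CD for smooth functions, their method RCDS, with an arbitrary probability vector $p$. Their bounds involve a level-set radius or a strong convexity parameter, measured in a norm that depends on $p$. They suggested tuning $p$ to improve the bound [15, §5.1], and later computed the optimal $p$ from known strong convexity weights [16]. Accelerated methods with nonuniform probabilities are given in [2, 11, 14].

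**Adaptive probabilities.** The experiments in [15, §6.1] change $p$ during the run, without a supporting theorem. Later adaptive rules use observed progress [7], duality gaps [13] or bandit estimates [17]. Restarts can cope with a single unknown strong convexity constant [5]. We know of no result that compares an adaptive method with the optimally tuned accelerated one when all $n$ weights are unknown.

### 1.2 Problem Description and Our Contribution

**The problem.** We minimize a function $f$ of $n\ge2$ blocks whose partial gradients have known Lipschitz constants $L_i$. For some unknown $\mu_i>0$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_\mu^2,\qquad \|d\|_\mu^2=\sum_i\mu_i\|d^{(i)}\|^2. \tag{1}$$
Equivalently, the hypothesis of [15, §4.2] holds for some $p$ that we are not told.

Put $t_i=\sqrt{L_i/\mu_i}\ge1$. For $1\le s\le n$, let $\mathcal F(K,s)$ be the class of such functions for which $\sum_it_i\le K$ and at most $s$ of the $t_i$ exceed $K/n$. Necessarily $K\ge n$, and $s=n$ imposes no further restriction.

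A *call* is one evaluation of one partial gradient. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log K$.

**Iteration complexity results.** Accelerated CD with $p_i\propto t_i$ halves the expected error in $O(K)$ calls. With uniform probabilities the bound is $O(n\max_it_i)$. This can be of order $nK$, even when $s=1$.

**Contribution.** We prove that the number of calls needed to reduce the error by a factor of 16 on $\mathcal F(K,s)$ is
$$\tilde\Theta\big(\min\{s,\,n^{1/4}\}\,K\big).$$
This holds for $K\ge72n$, provided that $s\le n^{1/4}$ or $K\ge n^2$. Table 1 gives the two bounds.

| Result | Applies to | Calls |
|---|---|---|
| Theorem 6 | Algorithm 1 | $\tilde O\big(\min\{sK,\ n^{1/4}K+(nK)^{3/4}\}\big)$ |
| Theorem 8 | every randomized algorithm | $\Omega\big(\min\{s,n^{1/4}\}K\big)$ |

*Table 1: The results of this paper.*

Three consequences are worth stating.

1. **Learning is not free.** No algorithm matches the tuned method up to logarithmic factors.
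2. **The price saturates.** Each ill-conditioned block can cost as much to locate as the whole tuned run. Beyond $n^{1/4}$ such blocks, the total stops growing.
3. **Better complexity.** For $K\ge n^2$ the worst-case bound $nK$ improves by a factor of $n^{3/4}$. For bounded $s$ it improves by a factor of $n$. Both statements ignore logarithms.

**Contents.** Section 2 gives the assumptions and the algorithm. Section 3 solves its proximal subproblem, and Section 4 proves the upper bound. Section 5 proves the lower bound. Section 6 compares the results with earlier ones and states what remains open.

## 2 Assumptions and the Algorithm

**Block structure.** Write $x=(x^{(1)},\dots,x^{(n)})$. The blocks have arbitrary dimensions and carry Euclidean norms. For a set $Z$ of blocks, $x_{[Z]}$ agrees with $x$ on $Z$ and is zero elsewhere.

**Smoothness of $f$.** The partial gradient $\nabla_if$ is $L_i$-Lipschitz as a function of block $i$. We rescale the blocks so that $L_i=1$, and hence $\mu_i=t_i^{-2}$. A convex function with block constants $v_i$ has a $(\sum_iv_i)$-Lipschitz gradient [10, Lemma 2].

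**Strong convexity.** Let $x^*$ be the minimizer and $f^*=f(x^*)$. Since $t_i\le K$, all vectors $e,d$ satisfy
$$\langle e,d\rangle+\tfrac12\|d\|_\mu^2\ge-\tfrac12K^2\|e\|^2. \tag{2}$$

**The penalty.** We use the conjugate pair $h(v)=(1+v)\log(1+v)-v$ and $h^*(a)=e^a-1-a$ on $[0,\infty)$. The function $h$ is quadratic near zero and almost linear far from it, like the hypentropy of [6].

The following inequalities follow from $\log(1+v)\le v$ or by comparing power series. Here $\lambda\ge1$.
$$\begin{gathered}h(v)\le\tfrac{v^2}{1+v}\big(1+\log(1+v)\big),\qquad h(e^a-1)\le(1+a)h^*(a),\\ a^2\le2h^*(a)\le(e^a-1)^2,\qquad e^a\le2+2h^*(a),\qquad h^*(a/\lambda)\le h^*(a)/\lambda^2.\end{gathered}\tag{3}$$
Computing radial and tangential eigenvalues gives
$$\tfrac1{1+\|u\|}I\preceq\nabla^2\big[h(\|u\|)\big]\preceq I,\qquad \nabla^2\big[h^*(\|u\|)\big]\preceq e^{\|u\|}I. \tag{4}$$

The method has a parameter $\sigma\in[1,n]$. Set
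$$\ell=\lceil200\log K\rceil,\qquad \theta=\frac{\sigma^{3/2}}K,\qquad T=\lceil\sigma\ell^8\rceil,\qquad \beta=\frac1{TK^2},\qquad \zeta^2=\frac{\beta}{4\ell K^2}.$$
Then $\ell\ge139$, $\log(2/\beta)\le\ell/2$ and $2+\log_2(8n^2+3)\le\ell$.

The method maintains estimates $w_i\ge K/n$ of the $t_i$. We write $w(Z)=\sum_{i\in Z}w_i$. The estimates define a penalty $\psi(d)=\sum_i\psi_i(d^{(i)})$ and its conjugate $\psi^*(r)=\sum_i\psi_i^*(r^{(i)})$, where
$$\psi_i(v)=\theta^2w_i^2\,h\Big(\frac{\|v\|}{\theta w_i^2}\Big),\qquad \psi_i^*(v)=\theta^2w_i^2\,h^*\Big(\frac{\|v\|}\theta\Big).$$
Suppose $r=-\nabla\psi(d)$, and let $a_i=\|r^{(i)}\|/\theta$. Then $d=-\nabla\psi^*(r)$ and $\|d^{(i)}\|=\theta w_i^2(e^{a_i}-1)$. By (3),
$$\|d^{(i)}\|^2\ge2w_i^2\,\psi_i^*(r^{(i)}),\qquad \psi_i(d^{(i)})\le(1+a_i)\,\psi_i^*(r^{(i)}). \tag{5}$$

**The algorithm.** For a center $y$ and a vector $b$, let
$$G(x)=f(x)-\langle b,x\rangle+\psi(x-y),\qquad G^*=\min G,\qquad \Delta=G(y)-G^*.$$
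The routine $\mathrm{Prox}(y,b)$ of Section 3 returns a point $y^+$ and the *residual* $r^+=-\nabla\psi(y^+-y)$. Provided $\Delta\le2$, they satisfy
$$G(y^+)-G^*\le\Delta/2,\qquad \|\nabla f(y^+)-b-r^+\|\le\zeta. \tag{6}$$

> **Algorithm 1** LCDS$(x_0,\sigma)$ (**L**earning **C**oordinate **D**escent for **S**mooth Functions)
>
> Set $w_i=\ell^2K/n$ for all $i$. For rounds $k=0,\dots,T-1$:
>
> 1. Compute $(x_{k+1},r)=\mathrm{Prox}(x_k,0)$. Set $y=x_{k+1}$, $b=0$, $U=\emptyset$.
> 2. While $\psi^*(r)>\beta$:
>    - Compute $(y^+,r^+)=\mathrm{Prox}(y,b)$ and $\omega_i=\psi_i^*(r^{+(i)})$.
>    - If $\psi^*(r^+)\le\frac12\psi^*(r)$, let $Z=\emptyset$. Otherwise let $Z=\{i:\omega_i\ge\nu w_i\}$, with $\nu>0$ chosen to maximize $\nu\,w(Z)$.
>    - Set $y\leftarrow y^+$, $\ b\leftarrow b+r^+_{[Z]}$, $\ r\leftarrow r^+-r^+_{[Z]}$, $\ U\leftarrow U\cup Z$.
> 3. If $U=\emptyset$, return $y$. Otherwise double $w_i$ for every $i\in U$.
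>
> Return $x_T$.

We say that the blocks in $U$ are *flagged*. Proximal steps quickly remove the residual on blocks whose estimates are large enough, so a residual that persists points to underestimated blocks. Step 2 moves that part into $b$ and continues, which exposes any underestimated blocks that it was masking. The round ends at a point whose gradient is almost entirely supported on $U$. Doubling the weights of flagged items is in the spirit of Clarkson's algorithm [4].

**A technical result.** We use the following result of Qu and Richtárik [14, Theorem 3.2]. Let $\phi$ be convex, with block constants $v_i$ and a minimizer $\hat x$. Their accelerated CD method with probabilities $p_i$ makes one call per iteration and satisfies
$$\mathbf E[\phi(x_k)]-\phi(\hat x)\le\frac2{(k+1)^2}\sum_i\frac{v_i}{p_i^2}\|x_0^{(i)}-\hat x^{(i)}\|^2. \tag{7}$$
Taking $\phi=f$ and $p_i\propto t_i$ gives the tuned bound $O(K)$.

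The next lemma produces an approximate proximal point in the sense of Monteiro and Svaiter [9].

**Lemma 1.** *Let $G$ be convex with block constants 2. Let $c_i>0$ and $S=\sum_i\sqrt{1+2c_i}$. Given $y$, an expected $O(S\log S)$ calls suffice to find $\tilde x$ such that $g=\nabla G(\tilde x)$ satisfies*
$$\langle g,y-\tilde x\rangle\ge\tfrac12\sum_ic_i\|g^{(i)}\|^2. \tag{8}$$

*Proof.* Put $|d|^2=\sum_i\|d^{(i)}\|^2/c_i$, with dual norm $|\cdot|_*$, and let $\phi=G+\frac12|\cdot-y|^2$. In this norm $\phi$ is 1-strongly convex and has an $S^2$-Lipschitz gradient.

Take $p_i=\sqrt{1+2c_i}/S$. By (7), a run of $\lceil4S\rceil$ iterations divides the expected gap by at least 4. Starting at $y$, repeat such runs until (8) holds. Each test costs $n\le S$ calls.

Expanding the square shows that (8) is equivalent to $|\nabla\phi(\tilde x)|_*\le|\tilde x-y|$. Let $R=|y-\hat x|$, and let $\xi$ be the gap at $\tilde x$. The left side is at most $S\sqrt{2\xi}$, and the right side is at least $R-\sqrt{2\xi}$. So (8) holds when $\xi\le R^2/(8S^2)$.

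The initial gap is at most $S^2R^2/2$. By Markov's inequality, more than $j$ runs are needed with probability at most $4S^4\cdot4^{-j}$. ∎

## 3 Coordinate Descent for the Proximal Subproblem

### 3.1 Convex Objective

Let $G$ be any convex function with block constants 2 and a minimizer $\bar x$. Fix $\delta_i>0$ and let $\Phi(u)=\sum_i\delta_ih^*(\|u^{(i)}\|)$.

Algorithm 2 is an accelerated proximal point method in which the probability of a block grows with its accumulated gradient. A step is shortened when some partial gradient is too large. The shortening is the momentum damping of Carmon et al. [3], with a different trigger.

> **Algorithm 2** (input $x_0$, $\delta$ and $\bar A>0$)
>
> Set $x=x_0$, $u=0$, $A=0$, $m=0$. While $A<\bar A$:
>
> 1. Put $\lambda=\sqrt{\bar A}/(m+1)$, and let $a>0$ solve $a^2=\lambda^2(A+a)$.
> 2. Put $z=x_0+\nabla\Phi(u)$, $\ y=(Ax+az)/(A+a)$ and $c_i=2\lambda^2\delta_ie^{\|u^{(i)}\|}$.
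> 3. Obtain $\tilde x,g$ from Lemma 1. Put $\gamma=1/\max\{1,\ a\max_i\|g^{(i)}\|\}$.
> 4. Set $x\leftarrow\dfrac{(1-\gamma)Ax+\gamma(A+a)\tilde x}{A+\gamma a}$, $\ A\leftarrow A+\gamma a$, $\ u\leftarrow u-\gamma ag$.
> 5. If $\gamma<1$, increase $m$ by one.

**Lemma 2.** *Let $M=\frac12\sum_i\delta_i\,h\big(2\|\bar x^{(i)}-x_0^{(i)}\|/\delta_i\big)$. Algorithm 2 ends with $G(x)-G^*\le M/\bar A$. Its expected number of calls is $O(W\log^2W)$, where*
$$W=n+\frac{nM}{\min_i\delta_i}+\sqrt{\bar A}\Big(\sum_i\sqrt{\delta_i}+\sqrt{nM}\Big).$$

*Proof.* Write $\xi=G-G^*$ and $B=a^2\sum_i\delta_ie^{\|u^{(i)}\|}\|g^{(i)}\|^2$. Convexity and (8) give
$$(A+a)\xi(\tilde x)-A\xi(x)\le\langle g,(A+a)\tilde x-Ax-a\bar x\rangle\le-B+a\langle g,z-\bar x\rangle.$$
By convexity again, Step 4 increases $A\xi(x)$ by at most $\gamma$ times the right side.

Let $V(u)=\Phi(u)-\langle u,\bar x-x_0\rangle$, so that $\nabla V(u)=z-\bar x$. Each block of $u$ moves by at most 1. By (4) and $\int_0^1(1-\tau)e^\tau d\tau<\frac34$, the value of $V$ increases by at most $-\gamma a\langle g,z-\bar x\rangle+\frac34\gamma^2B$.

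Hence $A\xi(x)+V(u)$, which starts at zero, decreases by at least $\gamma^2B/4$ in each step. If $\gamma<1$, then $\gamma^2B\ge\min_i\delta_i$. Fenchel's inequality gives $V\ge\frac12\Phi-M$. At all times, therefore,
$$A\xi(x)+\tfrac12\Phi(u)+\tfrac m4\min_i\delta_i\le M. \tag{9}$$
This proves the error bound and bounds $m$.

A step with $\gamma=1$ increases $\sqrt A$ by at least $\lambda/2$. So the values of $\lambda$ over these steps sum to at most $3\sqrt{\bar A}$, and there are at most $3(m+1)$ such steps. Over the other $m$ steps they sum to at most $\sqrt{\bar A}\,(1+\log(m+1))$.

Finally, (3) and (9) bound the quantity $S$ of Lemma 1:
$$S\le n+2\lambda\sum_i\sqrt{\delta_ie^{\|u^{(i)}\|}}\le n+4\lambda\Big(\sum_i\sqrt{\delta_i}+\sqrt{nM}\Big).$$
Summing over the steps gives the cost. ∎

### 3.2 Regularized Objective

We now implement Prox by restarting Algorithm 2. The argument resembles iterative refinement for $\ell_p$ regression [1].

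**Lemma 3.** *Suppose that $w_i\ge K/n$, $\sum_iw_i\le5\ell^2K$ and $\Delta\le2$. Then (6) can be achieved, without knowing $\Delta$, with an expected number of calls*
$$\tilde O\Big(K+\frac{K\sqrt{n\Delta}}{\sigma^{3/2}}+\frac{n^3\Delta}{\sigma^3}\Big).$$

*Proof.* Translate so that $y=0$, and let $\bar x$ minimize $G$. By (4) and $w_i\ge1$, the function $G$ has block constants 2. Put $\alpha_i=\theta w_i^2$, so that $\theta\alpha_i\ge\sigma^3/n^2$.

Take any $x$ with $G(x)\le G(0)$, and let $d_i=\|x^{(i)}-\bar x^{(i)}\|$. The gap of $G$ at $x$ is at least the Bregman divergence of $\psi$ between $x$ and $\bar x$. By (4),
$$G(x)-G^*\ge\frac\theta2\sum_iq_i(x),\qquad q_i(x)=\frac{d_i^2}{\alpha_i+\min\{\|x^{(i)}\|,\|\bar x^{(i)}\|\}+d_i}. \tag{10}$$
Since $v^2/(a+v)\ge v-a$, we also have
$$d_i\le\alpha_i+\min\{\|x^{(i)}\|,\|\bar x^{(i)}\|\}+q_i(x). \tag{11}$$

Run Algorithm 2 from $x$ with $\delta_i=\alpha_i+\|x^{(i)}\|$ and $\bar A=8\ell/\theta$. By (10) and (11), $d_i/\delta_i\le1+4n^2$. Then (3) gives
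$$M\le2\ell\sum_iq_i(x)\le4\ell\,(G(x)-G^*)/\theta.$$
By Lemma 2, the run halves the gap.

Applying (11) at $0$ and at $x$ gives $\delta_i\le4\alpha_i+2q_i(0)+q_i(x)$. Hence
$$\sum_i\sqrt{\delta_i}\le2\sqrt\theta\sum_iw_i+\sqrt{6n\Delta/\theta}.$$
Substituting these estimates into Lemma 2 gives the stated cost for one run.

We have $\|\nabla G\|^2\le4n(G-G^*)$. So $\lceil\log_2(8n/\zeta^2)\rceil=O(\ell)$ successive runs, starting at $0$, give (6). ∎

## 4 Coordinate Descent with Learned Probabilities

### 4.1 One Round

The next lemma shows that Step 2 ends quickly and seldom flags a block whose estimate is already large. Let
$$E_k=f(x_k)-f(x_{k+1})+\beta,\qquad O=\{i:w_i\ge\ell^2t_i\}.$$

**Lemma 4.** *Let $f\in\mathcal F(K,s)$ and $f(x_0)-f^*\le1$. Then $f(x_k)$ is nonincreasing, so $\sum_kE_k\le2$. In every round $k$ the following hold.*

1. *Each use of Prox has $\Delta\le\min\{2,2E_k\}$. Its residual and its step $d=y^+-y$ satisfy*
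$$\psi^*(r^+)\le E_k,\qquad\max_i\|r^{+(i)}\|\le\ell\theta,\qquad\psi(d)\le(\ell-1)E_k.$$
*In Step 1, moreover, $\psi(d)\le E_k$.*
2. *Step 2 makes at most $\ell^2$ passes.*
3. *Before the doubling, $w(U\cap O)\le\frac12w(U)$.*
4. *After the doubling, $\sum_iw_i\le5\ell^2K$. In particular, no block is flagged in more than $\ell$ rounds.*

*Proof.* We use induction on $k$, so that $\sum_iw_i\le5\ell^2K$ during the round.

*Step 1.* Here $\Delta\le f(x_k)-f^*\le1$, and (6) gives $f(x_k)-f(x_{k+1})\ge\Delta/2$. By (1), (2) and (6),
$$f(x_k)-f(x_{k+1})\ge-\langle r,d\rangle-\tfrac12K^2\zeta^2=\psi(d)+\psi^*(r)-\tfrac\beta{8\ell}. \tag{12}$$

*A pass of Step 2.* Moving $r^+_{[Z]}$ into $b$ does not change the sum of $b$ and the residual. So each pass begins with $\|\nabla f(y)-b-r\|\le\zeta$. Then (1), (2) and Fenchel's inequality give
$$\Delta\le\psi^*(r)+\tfrac\beta{8\ell}. \tag{13}$$
By (1), $\langle\nabla f(y^+)-\nabla f(y),d\rangle\ge\|d\|_\mu^2$. The gradient difference is within $2\zeta$ of $r^+-r$, so (2) gives
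$$\langle r^+-r,d\rangle\ge\tfrac12\|d\|_\mu^2-\tfrac\beta{2\ell}.$$
Since $d=-\nabla\psi^*(r^+)$, convexity bounds the left side by $\psi^*(r)-\psi^*(r^+)$. Writing $\Omega=\psi^*(r^+)=\sum_i\omega_i$ and using (5), we obtain
$$\Omega+\sum_i\frac{w_i^2}{t_i^2}\,\omega_i\le\psi^*(r)+\frac\beta{2\ell}\le\Big(1+\frac1{2\ell}\Big)\psi^*(r). \tag{14}$$

Suppose $\Omega>\frac12\psi^*(r)$. Order the blocks by decreasing $\omega_i/w_i$, and let $W_j=w_1+\dots+w_j$. The choice of $\nu$ gives $(\omega_j/w_j)W_j\le\nu w(Z)$ for every $j$. Therefore
$$\Omega\le\nu w(Z)\sum_j\frac{w_j}{W_j}\le\nu w(Z)\big(1+\log(5n)\big)\le\ell\,\nu w(Z). \tag{15}$$
Removing the blocks of $Z$ thus lowers $\Omega$ by at least $\Omega/\ell$. By (14), the pass multiplies $\psi^*(r)$ by at most $1-\frac1{2\ell}$. The same is clearly true when $\Omega\le\frac12\psi^*(r)$. Since $\psi^*(r)\le2$ at the start, claim 2 follows.

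*Claim 1.* As $\psi^*(r)$ decreases from pass to pass, (12)–(14) give the bounds on $\Delta$ and $\psi^*(r^+)$, and the bound on $\psi(d)$ in Step 1. In particular, each successive use of Prox has $\Delta\le2$.

With $a_i=\|r^{+(i)}\|/\theta$ we have $h^*(a_i)\le2/(\theta w_i)^2\le2n^2$. By (3), $a_i\le\ell-2$. The remaining bounds follow from this and (5).

*Claim 3.* If $Z\ne\emptyset$, then (14) and (15) give
$$\ell^4\nu\,w(Z\cap O)\le\ell^4\sum_{i\in O}\omega_i\le2\Omega\le2\ell\,\nu\,w(U),$$
where $U$ is the final flagged set of the round. Dividing by $\ell^4\nu$ and summing over at most $\ell^2$ passes yields $w(U\cap O)\le2w(U)/\ell$.

*Claim 4.* The doubling adds $w(U)\le2w(U\setminus O)$ to the total weight. The values that block $i$ contributes to $w(U\setminus O)$ in different rounds double each time and stay below $\ell^2t_i$. They sum to at most $2\ell^2t_i$. So the total weight is at most $\ell^2K+4\ell^2K$. ∎

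### 4.2 Strongly Convex Objective

Each round produces a gradient that is essentially supported on the flagged blocks and is bounded on each of them. Since no block is flagged often, the average of these gradients is small on every block.

**Theorem 5.** *Let $f\in\mathcal F(K,s)$ and $f(x_0)-f^*\le1$. Algorithm 1 returns a point $x$ with $f(x)-f^*\le\frac12$. Its expected number of calls is*

1. *$\tilde O\big(n^{1/4}K+(nK)^{3/4}\big)$ if $\sigma=\max\{n,\,n^3/K\}^{1/4}$;*
2. *$\tilde O(sK)$ if $\sigma=n$.*

*Proof.* Let $r_k$ be the residual from Step 1 of round $k$. Let $y_k,b_k$ be the final values of $y,b$ in that round. By (3), $\psi^*(r)\ge\frac12\|r\|^2$, so
$$\|\nabla f(y_k)-b_k\|\le\sqrt{2\beta}+\zeta\le2\sqrt\beta.$$
Inequalities (1) and (2) now give
$$f^*\ge f(y_k)+\langle b_k,x^*-y_k\rangle-\tfrac2T,\qquad f(y_k)\ge f(x_{k+1})+\langle r_k,y_k-x_{k+1}\rangle-\tfrac2T.$$
If the algorithm stops in Step 3, then $b_k=0$ and the first inequality proves the error bound. Otherwise, adding the two gives, for every $k$,
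$$f(x_T)-f^*\le\tfrac4T+\langle b_k,x_0-x^*\rangle+\langle b_k,x_{k+1}-x_0\rangle+\langle b_k-r_k,y_k-x_{k+1}\rangle. \tag{16}$$

Call a block *heavy* if $t_i>K/\sigma$, and call a round *good* if it flags no heavy block. There are fewer than $\sigma$ heavy blocks. By Lemma 4, at least $T-\sigma\ell\ge T/2$ rounds are good. We sum the three inner products in (16) over the good rounds.

Call each vector $r^{+(i)}$ that is moved into $b$ a *piece* of block $i$. Over the whole run a block has at most $\ell^3$ pieces, each of norm at most $\ell\theta$.

*First inner product.* We have $\|x_0-x^*\|_\mu^2\le2$. The blocks that are not heavy satisfy $\sum t_i^2\le K^2/\sigma$. By the Cauchy–Schwarz inequality, the sum is at most
$$\ell^4\theta\sum_{i\text{ not heavy}}\|x_0^{(i)}-x^{*(i)}\|\le\ell^4\theta K\sqrt{2/\sigma}\le2\ell^4\sigma.$$

*Second inner product.* Let $d_j=x_{j+1}-x_j$, and let $\psi_{j,i}$ be the penalty on block $i$ in round $j$. Take a piece $v$ of block $i$ from round $k\ge j$. The weights never decrease, so $\psi_{j,i}^*\le\psi_{k,i}^*$. Fenchel's inequality for $v/\sqrt T$, together with (3), gives
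$$|\langle v,d_j^{(i)}\rangle|\le\frac{\psi_{k,i}^*(v)}{\sqrt T}+\sqrt T\,\psi_{j,i}(d_j^{(i)}).$$
Over the pieces of round $k$, the values $\psi_{k,i}^*(v)$ sum to at most $\ell^2E_k$. Summing over all pieces and all $j\le k$ therefore gives at most
$$\sqrt T\,\ell^2\sum_kE_k+\sqrt T\,\ell^3\sum_jE_j\le4\ell^3\sqrt T.$$

*Third inner product.* The vector $b_k-r_k$ is a signed sum of at most $\ell^2+1$ vectors with $\psi^*\le E_k$. The vector $y_k-x_{k+1}$ is a sum of at most $\ell^2$ steps with $\psi\le(\ell-1)E_k$. Fenchel's inequality, applied to each pair, bounds the product by $2\ell^5E_k$. The sum is at most $4\ell^5$.

Since $T\ge\sigma\ell^8$ and $\ell\ge139$, averaging (16) gives
$$f(x_T)-f^*\le\frac4T+\frac2T\big(2\ell^4\sigma+4\ell^3\sqrt T+4\ell^5\big)\le\frac12.$$

*Cost.* A round uses Prox at most $\ell^2+1$ times, and $\sum_k\sqrt{E_k}\le\sqrt{2T}$. By Lemmas 3 and 4, the expected number of calls is
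$$\tilde O\Big(\sigma K+\frac{\sqrt n\,K}\sigma+\frac{n^3}{\sigma^3}\Big).$$
In case 1 the first term dominates, which gives the claim.

In case 2 each round costs $\tilde O(K)$. All but at most $s$ blocks lie in $O$ from the start. By claim 3 of Lemma 4, a nonempty $U$ contains a block outside $O$. Hence there are at most $s\ell+1$ rounds. ∎

**Theorem 6.** *Let $f\in\mathcal F(K,s)$ and $\epsilon,\rho\in(0,1)$. With probability at least $1-\rho$, a point satisfying $f(x)-f^*\le\epsilon\,(f(x_0)-f^*)$ can be found within*
$$\tilde O\Big(\min\big\{sK,\ n^{1/4}K+(nK)^{3/4}\big\}\,\log\tfrac2\epsilon\,\log\tfrac2\rho\Big)$$
*calls.*

*Proof.* If $\nabla f(x_0)=0$, we are done. Otherwise $\xi=\frac12K^2\|\nabla f(x_0)\|^2$ satisfies
$$f(x_0)-f^*\le\xi\le nK^2(f(x_0)-f^*).$$
The function $x\mapsto f(\sqrt\xi\,x)/\xi$ also belongs to $\mathcal F(K,s)$. Applying Theorem 5 to it replaces the upper bound $\xi$ by $\xi/2$. Repeat this $\lceil\log_2(nK^2/\epsilon)\rceil$ times.

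The output is always accurate, and only the cost is random. Abort at twice the bound on the expected cost, and make up to $\lceil\log_2(1/\rho)\rceil$ attempts. ∎

**Unknown $K$ and $s$.** The target $\|\nabla f(x)\|\le\epsilon\|\nabla f(x_0)\|$ can be tested with $n$ calls, and it follows from relative accuracy $\epsilon^2/(nK^2)$ in function value. For this target neither $K$ nor $s$ is needed. Double a budget repeatedly. For each budget, try both choices of $\sigma$ with every guess $K=n,2n,4n,\dots$ below it. This adds only logarithmic factors.

## 5 A Lower Bound

The hard function has $s$ stages. In each stage every block contains a chain of $D$ variables. One chain leads to the next stage, and the others are dead ends. They can be told apart only at their last variable, so a stage costs about $nD$ calls. We hide the chains along random directions, a technique used for example in [18].

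### 5.1 The Construction

Let $K\ge72n$, and let $s\le n^{1/4}$ be a positive integer. Put
$$D=\lfloor K/(36n)\rfloor\ge2,\qquad P=snD,\qquad \tau=32sD\sqrt n,\qquad \eta=\tau^{-5}.$$
Each block has dimension $N_0=sD+\lceil4P^2(n+1)^2/\eta^2\rceil$, which is polynomial in $K$.

In block $i$ choose orthonormal vectors $u_l^{ij}$ for $1\le j\le s$ and $1\le l\le D$. Choose also blocks $\pi_1,\dots,\pi_s$. Define the affine functions
$$v_l^{ij}=\langle u_l^{ij},x^{(i)}\rangle,\qquad o_0=1,\qquad o_j=v_D^{\pi_jj},\qquad H_j=o_{j-1}-\sum_iv_1^{ij}.$$

For an affine function $\alpha$, define the *bracket* $[\alpha]=(|\alpha|-\eta R)_+^2$. For the functions $H_j$ we take $R=\sqrt{1+\|x\|^2}$. Every other bracket below involves a single block $i$, and there we take $R=\sqrt{1+\|x^{(i)}\|^2}$. Set
$$F=2\|x\|^2-\sum_{i,j}\Big([v_1^{ij}]+\frac12\sum_{l<D}[v_l^{ij}+v_{l+1}^{ij}]\Big)-\sum_{j=1}^s[o_j]+\frac{[H_1]}P+\sum_{j=2}^s[H_j],$$
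$$f=\frac F{16}+\frac{\|x\|^2}{\tau^2}.$$

**Lemma 7.** *We have $f\in\mathcal F(K,s)$. If $|o_s(x)|\le\eta\|x\|$, then $f(x)-f^*>\frac1{16}(f(0)-f^*)$.*

*Proof.* Delete the terms $[H_j]$ from $F$, and replace each remaining $[\alpha]$ by $\alpha^2$. The result is the block-separable quadratic
$$Q=2\|x^\perp\|^2+\frac12\sum_{i,j}\sum_{l<D}(v_l^{ij}-v_{l+1}^{ij})^2+\sum_j\sum_{i\ne\pi_j}(v_D^{ij})^2,$$
where $x^\perp$ is the component of $x$ orthogonal to all the chosen vectors.

Suppose $i\notin\{\pi_1,\dots,\pi_s\}$. Each $v_l^{ij}$ is the sum of $v_D^{ij}$ and at most $D-1$ consecutive differences. By the Cauchy–Schwarz inequality, block $i$ contributes at least $\|x^{(i)}\|^2/(2D^2)$ to $Q$.

*Membership in the class.* Each bracket has a locally Lipschitz gradient, so it suffices to bound Hessians almost everywhere. With $B=\sqrt{n+1}$ we have
$$\|\nabla\alpha\|\le B,\qquad|\alpha|\le BR,\qquad\|\nabla R\|\le1,\qquad\|\nabla^2R\|\le1/R.$$
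Hence $\nabla^2[\alpha]$ is either zero or within $8\eta B$ of $2\nabla\alpha\nabla\alpha^T$. There are at most $3P$ brackets, so these errors contribute at most $\frac32P\eta B\le\tau^{-2}$ in norm to $\nabla^2f$. It follows that
$$\nabla^2f\succeq\tfrac1{16}\nabla^2Q+\tau^{-2}I.$$
Thus (1) holds with $t_i=\tau$ on the blocks $\pi_j$, and with $t_i=4D\le K/n$ on the others. The sum is at most $4nD+32s^2D\sqrt n\le36nD\le K$.

Within one block, the gradients of the $H_j$ are orthogonal and have squared norms at most 2. So each diagonal block of $\nabla^2f$ is at most $(\frac8{16}+3\tau^{-2})I\preceq I$.

*The optimal value.* We have $F\ge Q\ge0$, so $f(0)-f^*\le f(0)\le1/(16P)$.

Let $x^\circ$ have $v_l^{\pi_jj}=1$ for all $j,l$, and no other components. Then $Q$ and all the $H_j$ vanish at $x^\circ$. Since $\alpha^2-[\alpha]\le2\eta R|\alpha|$ and $\tau^2=1024PsD$,
$$f^*\le f(x^\circ)\le\tfrac18\eta s(D+1)\sqrt{1+sD}+\frac{sD}{\tau^2}\le\frac2{1024P}.$$

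*The value at $x$.* The following identity has exactly $P$ terms on its left side:
$$\sum_jH_j+\sum_{i,j}\sum_{l<D}(v_l^{ij}-v_{l+1}^{ij})+\sum_j\sum_{i\ne\pi_j}v_D^{ij}=1-o_s.$$
Let $R^2=1+\|x\|^2$. We have $[H_j]\ge\frac12H_j^2-\eta^2R^2$. By hypothesis, $(1-o_s)^2\ge\frac12-\eta^2R^2$. The Cauchy–Schwarz inequality, with weight $1/P$ on $H_1^2$, gives
$$F(x)\ge\frac{(1-o_s)^2}{4P}-s\eta^2R^2\ge\frac1{8P}-2s\eta^2R^2.$$
Since $s\eta^2\le\tau^{-2}$, we get $f(x)\ge\frac1{128P}-\tau^{-2}\ge\frac7{1024P}$. Hence $f(x)-f^*\ge\frac5{1024P}>\frac1{16}\cdot\frac1{16P}$. ∎

### 5.2 Arbitrary Randomized Algorithms

**Theorem 8.** *Let $K\ge72n$ and $1\le s\le n^{1/4}$, and let the blocks have dimension $N_0$. Consider any randomized algorithm that makes at most $sK/2500$ calls, at arbitrary points. There is an $f\in\mathcal F(K,s)$ on which its output satisfies*
$$\mathbf P\big(f(x)-f^*>\tfrac1{16}(f(0)-f^*)\big)\ge\tfrac12.$$

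*Proof.* Choose the orthonormal systems and the $\pi_j$ uniformly and independently. Since $D\ge K/(72n)$, the algorithm makes at most $P/32$ calls. We first run it against an idealized oracle.

*The idealized oracle.* At the start of stage $j$, the oracle reveals all data of the earlier stages, together with $u_1^{ij}$ for every $i$. A call to block $i$ reveals the next vector of chain $(i,j)$, if there is one. When $u_D^{ij}$ is revealed, block $i$ is *opened*, and the oracle announces whether $i=\pi_j$. If so, the stage ends.

To answer a call, the oracle deletes from $f$ every bracket whose vectors were all hidden before the call. It returns the requested partial gradient of what remains.

During stage $j$ the deleted brackets include $[o_j]$ and all brackets of later stages. The chain brackets of other blocks do not depend on $x^{(i)}$. So each answer is determined by the data revealed so far.

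*The stages are slow.* The order in which blocks are opened in stage $j$ does not depend on $\pi_j$ until $\pi_j$ is hit. Opening a block takes $D-1$ calls. Hence stage $j$ is completed within $n(D-1)/8$ calls with probability at most $\frac18$.

By Markov's inequality, with probability at least $\frac34$ fewer than $s/2$ stages are completed this quickly. In that event, finishing all stages takes more than $sn(D-1)/16\ge P/32$ calls. So $u_D^{\pi_ss}$ is still hidden at the end.

*The two oracles agree.* Given the past, a hidden vector $u$ of block $i$ is uniform on the unit sphere of a subspace of dimension at least $N_0-sD$. If $y$ is the next query point or the output, Chebyshev's inequality gives
$$\mathbf P\Big(|\langle u,y^{(i)}\rangle|>\frac{\eta\|y^{(i)}\|}{n+1}\Big)\le\frac{(n+1)^2}{\eta^2(N_0-sD)}\le\frac1{4P^2}.$$
There are at most $P^2$ pairs $(u,y)$. With probability at least $\frac34$, none of these events occurs. Then every deleted bracket vanishes at the query point, together with its gradient, and the idealized run coincides with the real one.

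With probability at least $\frac12$ both conclusions hold, and the output has $|o_s(x)|\le\eta\|x\|$. Apply Lemma 7, and fix a choice of $f$ that attains at least the average probability. ∎

For larger $s$, the class $\mathcal F(K,s)$ contains $\mathcal F(K,\lfloor n^{1/4}\rfloor)$. This gives the lower bound in Table 1. By (7), an algorithm that is told the $t_i$ reaches the same accuracy in $\lceil16K\rceil$ calls with probability at least $\frac34$.

## 6 Comparison of CD Methods with Complexity Guarantees

Table 2 counts the calls needed to reduce the error by a constant factor. Constants and logarithms are omitted. The last column is the largest value of each bound over $\mathcal F(K,n)$ when $K\ge n^2$.

| Method | Needs the $t_i$ | Calls | Worst case |
|---|---|---|---|
| RCDS, uniform [15] | no | $n\max_it_i^2$ | $nK^2$ |
| Gauss–Southwell [12] | no | $n\sum_it_i^2$ | $nK^2$ |
| RCDS, tuned [16] | yes | $\sum_it_i^2$ | $K^2$ |
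| Accelerated, uniform [5, 10] | no | $n\max_it_i$ | $nK$ |
| Accelerated, tuned [2, 11, 14] | yes | $K$ | $K$ |
| Algorithm 1 | no | $\min\{sK,\ n^{1/4}K+(nK)^{3/4}\}$ | $n^{1/4}K$ |

*Table 2: Guarantees under assumption (1).*

- **Block sizes.** The bounds in Table 2 do not depend on the dimensions of the blocks, and Theorem 8 needs large blocks. For scalar blocks, cutting-plane methods and recent full-gradient methods that exploit $\ell_1$ geometry [8] can use fewer calls.
- **Small $K$.** When $s>n^{1/4}$ and $K<n^2$, the two bounds differ by a factor of at most $(n^2/K)^{1/4}$, apart from logarithms. We have not closed this gap.
- **Logarithmic factors.** The power of $\log K$ in Theorem 6 is large, and we make no claim about practical speed. The lower bound concerns a fixed relative accuracy. It does not show that $n^{1/4}$ must multiply $\log(1/\epsilon)$.
- **Level sets.** Inequality (14) uses strong convexity. We leave open the corresponding question for the level-set radius of [15].
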